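# Exact Eigenvalue Counts after Likelihood-Driven Resampling in High-Dimensional Particle Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Lam found the limiting spectral distribution of the second-moment matrix of $N$ resampled particles in dimension $d$, with $d/N\to c$, for multinomial and residual resampling with weights independent of the particles. We strengthen their theorem to an exact eigenvalue count and allow the weights to be a likelihood of the particles. The likelihood may be any measurable function for which the weights do not degenerate. Stratified and systematic resampling are included, the population covariance is general, and the entries need four moments. In a gap of the limiting support, the number of eigenvalues above a given level equals, with probability tending to one, an explicit function of the offspring counts plus the number of positive eigenvalues of a deterministic matrix. The same matrix locates the outliers. For identity covariance we obtain the exact asymptotic smallest eigenvalue and an ordering of the four schemes by it. The Marchenko–Pastur lower-edge benchmark can fail for likelihood weights, and we find its sharp replacement for Gaussian particles. The multinomial limit is shown to have infinitely many bands, which settles a question of Song and Lam.

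## I. Introduction

A particle filter weights each particle by its likelihood and then replaces it by a random number of copies. The eigenvalues of the resulting second-moment matrix show which directions of the state space survive. Their limiting distribution is a coarse summary, since one eigenvalue near zero ruins the conditioning without changing the limit. This paper studies one resampling step at the resolution of single eigenvalues.

### A. High-dimensional limit

Let $S=\frac1N\sum_i n_ix_ix_i^\top$, where $n_i$ is the number of copies of particle $x_i$. The main result of Song and Lam [1] is that the spectral distribution of $S$ converges to $\mu=H\boxtimes\mathcal T_c(\nu)$, a law determined by the population spectrum $H$ and the count law $\nu$. They assume exogenous weights, meaning weights independent of the particles. They also assume multinomial or residual resampling, and Gaussian particles unless the covariance is the identity.

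Theorem 3 removes these three restrictions and gives a finer conclusion. For $\xi$ outside the support of $\mu$, apart from explicitly described exceptional points, it states that with probability tending to one

$$
\#\{\text{eigenvalues of }S\text{ above }\xi\}
=\#\{i:1+e(\xi)n_i<0\}
+\#\{\text{eigenvalues of }\Psi_N(e(\xi))\text{ above }\xi\}. \tag{1}
$$

Here $e(\xi)$ solves the scalar equation that defines $\mu$. The deterministic matrix $\Psi_N(e)$ has the form $\mathbb E[\frac{n}{1+en}xx^\top]$, for a typical particle $x$ and its limiting count $n$.

The difficulty is that each count depends on all particles. Under systematic resampling, changing one weight can change a positive fraction of the counts. We show that the counts nevertheless carry little information about the particles once each weight is known roughly. A transport inequality then makes the particle matrix independent of the counts, up to a term of bounded rank and a term of small operator norm.

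### B. Consequences

Let $p=1-\nu(\{0\})$ be the surviving fraction, and take identity covariance. For exogenous weights, [1] bounds the smallest positive eigenvalue below by $(\sqrt p-\sqrt c)^2$. Theorem 6 gives its asymptotic value. The bound of [1] survives for every likelihood when $c>p$, but can fail when $c<p$. Corollary 7 gives the best bound in terms of $p$ and $c$ for Gaussian particles. Corollary 8 shows that systematic resampling has the largest asymptotic smallest eigenvalue of the four schemes, and multinomial resampling the least.

Whether the support of $\mu$ can be disconnected is left open in [1]. Theorem 9 shows that in the multinomial setting of that paper it always has infinitely many components, unless $H=\delta_0$.

### C. Relation to prior work

The closest work on dependent weights is by Péché [3]. For identity covariance and sub-Gaussian entries, she proves the bulk law when each weight is a function of its own sample, bounded above and away from zero. She finds the outliers when that function is radial in a fixed number of coordinates. Outliers for weights depending on finitely many projections were studied by Lu and Li [4], Mondelli and Montanari [5], and Ben Arous, Gheissari, Huang and Jagannath [6]. Our outlier condition has the form of the determinant equation in [6]. These works have independent summands, as do the resolvent estimates of [11], [12]. Here the summands are dependent, the counts are unbounded, and the likelihood need not have low-dimensional structure. The sequel [2] to [1] treats an inverse problem, with Gaussian particles and exogenous or conditionally exogenous weights.

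Exact separation originates with Bai and Silverstein [7]. The separable model and its support are analysed in [8]–[10]. Our proofs use Talagrand's inequality [13], Marton's sequential coupling [14], the comparison with free models of [16], [17], and a Fock-space factorization in the manner of Lehner [15]. Equidistribution of cumulative weights modulo one was used for stratified resampling by Flenghi and Jourdain [18]. For other comparisons of schemes, see [19].

### D. Notation

We write $\operatorname{pos}(A)$ for the number of positive eigenvalues of a symmetric matrix, and $\lambda_{\min}^+$ for the smallest of them. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Shannon entropy, relative entropy and mutual information are $\operatorname{Ent}$, $\operatorname{KL}$ and $\mathsf I$. The standard Gaussian law is $\mathcal N$, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $N$.

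## II. One-Step Model, Assumptions, and Conventions

### A. Particles and counts

The matrix $Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}$ has i.i.d. entries from a fixed law with mean $0$, variance $1$ and finite fourth moment. The particles are $x_i=\Sigma^{1/2}z_i$, with $\Sigma=\Sigma_N\succeq0$ deterministic. The counts $n=(n_i)$ are nonnegative integers with sum $N$. Put

$$
X=N^{-1/2}\Sigma^{1/2}Z,\qquad D=\operatorname{diag}(n_i),\qquad S=XDX^\top .
$$

Whenever $D^{-1}$ appears, the indices with $n_i=0$ are deleted from $X$ and $D$.

### B. Weights and schemes

A *nondegenerate likelihood* is a sequence of measurable functions $g_N\ge0$ with $\mathbb Eg_N(x_1)=1$ such that the law of $g_N(x_1)$ converges weakly to a law $\rho$ of mean one. This holds along subsequences whenever $\mathbb Eg_N(x_1)^2$ is bounded. Set

$$
\lambda_i=\frac{Ng_N(x_i)}{\sum_jg_N(x_j)},\qquad \Lambda_i=\sum_{j\le i}\lambda_j,
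$$

with $\lambda_i=1$ if the denominator vanishes.

Let $V=(V_j)$ be independent uniform variables on $(0,1)$, independent of the particles. For three schemes, $n_i$ is the number of points of a random set in $(\Lambda_{i-1},\Lambda_i]$. The set is $\{NV_j\}_{j\le N}$ for multinomial, $\{j-V_j\}_{j\le N}$ for stratified, and $\{j-V_1\}_{j\le N}$ for systematic resampling. Residual resampling first gives $\lfloor\lambda_i\rfloor$ copies to particle $i$. It allocates the remaining $R$ copies in the same way, using the points $\{RV_j\}_{j\le R}$ and the partial sums of $\operatorname{frac}(\lambda_i)$.

### C. Asymptotic assumptions

The spectral results use only the assumptions below. They refer to *scores* $u_i$, uniform on $(0,1)$, such that the pairs $(z_i,u_i)$ are i.i.d. For an integer $L\ge2$, the *labels* are $y_i=\lceil Lu_i\rceil$.

- **(A1)** $d/N\to c\in(0,\infty)$, $\sup_N\|\Sigma_N\|<\infty$, and the spectral law of $\Sigma_N$ converges to $H\ne\delta_0$. Put $a_j=\int\tau^jH(d\tau)$.
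- **(A2)** There is a probability kernel $(\kappa_k(u))_{k\ge0}$ such that, for each $k$ and each interval $J\subset(0,1)$,
$$\tfrac1N\#\{i:u_i\in J,\ n_i=k\}\to\int_J\kappa_k(u)\,du\quad\text{in probability}.$$
The count law $\nu_k=\int_0^1\kappa_k(u)\,du$ has mean one.
- **(A3)** The numbers $\iota_L=\limsup_NN^{-1}\mathsf I(Z;n\mid y)$ satisfy $\liminf_{L\to\infty}\iota_L\log^2L=0$.

The setting of [1] is a special case. If $n$ is independent of $Z$ and its empirical law converges to a law $\nu$ of mean one, take scores independent of $(Z,n)$. Then $\kappa_k\equiv\nu_k$ and $\iota_L=0$.

For a likelihood, let $Q_N$ and $Q$ be the quantile functions of $g_N(x_1)$ and $\rho$. We choose the scores so that $g_N(x_i)=Q_N(u_i)$, randomizing independently at atoms.

## III. Count Kernels and the Spectral Map

**Theorem 1 (The four schemes).** For every nondegenerate likelihood, all four schemes satisfy (A3). They satisfy (A2) with $\kappa_k(u)=\mathsf K_k(Q(u))$ in the following cases.

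| Scheme | Law $\mathsf K(\lambda)$ | Condition on $\rho$ |
|---|---|---|
| multinomial | $\operatorname{Poi}(\lambda)$ | none |
| systematic | $\lfloor\lambda\rfloor+\operatorname{Bernoulli}(\operatorname{frac}\lambda)$ | none |
| residual | $\lfloor\lambda\rfloor+\operatorname{Poi}(\operatorname{frac}\lambda)$ | no atom at a positive integer |
| stratified | $\#\{j\ge1:j-V_j\in(U,U+\lambda]\}$ | $\rho(m^{-1}\mathbb Z)<1$ for all integers $m\ge1$ |

Here $U$ is a further independent uniform variable on $(0,1)$.

Some condition is needed in the residual case, in view of the integer-boundary effect found in [1].

**Definition 2 (Scalar and matrix spectral maps).** Let $\mathcal P=\{0,-1,-\frac12,-\frac13,\dots\}$. For $e\in\mathbb C\setminus\mathcal P$, put

$$
\phi_k(e)=\frac{k}{1+ke},\qquad h_e(u)=\sum_k\kappa_k(u)\phi_k(e),
$$

$$
\psi(e)=\sum_k\nu_k\phi_k(e),\qquad \Psi_N(e)=\mathbb E\big[h_e(u_1)x_1x_1^\top\big].
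$$

The function $e(z)$ and the law $\mu$ are determined by

$$
e=c\int\frac{\tau\,H(d\tau)}{\tau\psi(e)-z},\qquad
\int\frac{\mu(dt)}{t-z}=\int\frac{H(d\tau)}{\tau\psi(e)-z}, \tag{2}
$$

with $e(z)>0$ for $z<0$. A real $\xi$ is *regular* if $\xi\notin\operatorname{supp}\mu$ and $e(\xi)\notin\mathcal P$.

These are the classical equations of the separable model [8], [9], and $\mu$ is the law written $H\boxtimes\mathcal T_c(\nu)$ in [1]. Section S.3 verifies that $e$ extends analytically off $\operatorname{supp}\mu$ and is strictly increasing in each gap. Thus all but countably many points of the gaps are regular. We often use the bound $|\phi_k(e)|\le1/\operatorname{dist}(e,\mathcal P)$.

For exogenous weights, $\Psi_N(e)=\psi(e)\Sigma$. In Theorem 1, replacing $Q(u_1)$ by $g_N(x_1)$ changes $\Psi_N(e)$ by $o(1)$ in norm, by Tool S.1. The matrix is therefore an explicit integral of the likelihood.

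## IV. The Spectrum after Resampling

**Theorem 3 (Bulk, outliers and exact count).** Assume (A1)–(A3). Let $\xi$ be regular, and let $\delta_N=\operatorname{dist}(\xi,\operatorname{spec}\Psi_N(e(\xi)))$.

1. The empirical spectral law of $S$ converges weakly in probability to $\mu$.
2. If $\delta_N\to0$, then $\operatorname{dist}(\xi,\operatorname{spec}S)\to0$ in probability.
3. If $\liminf\delta_N>0$, there is $\eta>0$ such that w.h.p. $S$ has no eigenvalue in $[\xi-\eta,\xi+\eta]$ and the identity (1) holds.

The theorem also applies along subsequences, so parts 2 and 3 characterize the regular points that attract eigenvalues. Subtracting (1) at two points gives the multiplicities. The proof rests on the next two propositions.

**Proposition 4 (Decoupling in operator norm).** Assume (A1) and (A3), and let $\varepsilon>0$. There are arbitrarily large $L$ for which, on an enlarged probability space, there exist copies $Z',Z''$ of $Z$ and deterministic orthogonal projections $P_N$ of bounded rank with the following properties.

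- (a) Given $(y,n)$, the columns of $Z'$ are independent. If $y_i=l$, the $i$th column has the law of $z_1$ given $y_1=l$.
- (b) $Z''$ is independent of $n$.
- (c) For all large $N$, with probability at least $1-\varepsilon$,
$$\|X-X'\|\le\varepsilon,\qquad\|(I-P_N)(X-X'')\|\le\varepsilon,$$
where $X'$ and $X''$ are formed from $Z'$ and $Z''$ as $X$ is from $Z$.

**Proposition 5 (Resolvent equivalent).** Assume (A1)–(A3). Put $G(z)=(S-z)^{-1}$ and $\Pi(z)=(\Psi_N(e(z))-z)^{-1}$. If $\operatorname{Im}z>0$ or $\operatorname{Re}z<0$, then

$$
\sup_{|v|=|w|=1}\mathbb E\,\big|v^\top(G(z)-\Pi(z))w\big|\to0 .
$$

## V. The Spectral-Gap Transition and the Band Structure

Put $p=1-\nu_0$, $\zeta(e)=\psi(e)-c/e$, and

$$
\ell_N=\sup_{e>0}\,\min\big\{\zeta(e),\ \lambda_{\min}(\Psi_N(e))\big\}. \tag{3}
$$

**Theorem 6 (Exact spectral gap).** Assume (A1)–(A3) and $\Sigma=I$. Then $\lambda_{\min}(S)-\ell_N\to0$ in probability. Moreover:

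1. If $c<p$, then $\inf\operatorname{supp}\mu=\max_{e>0}\zeta(e)>0$. For exogenous weights, $\ell_N$ equals this number.
2. If $c>p$, put $\lambda_-=\sup_{e<-1}\zeta(e)$. Then $\lambda_-\ge(\sqrt c-\sqrt p)^2$, and w.h.p. $\operatorname{rank}S=\#\{i:n_i>0\}$. Also $\lambda_{\min}^+(S)\ge\lambda_--o_{\mathbb P}(1)$. If $\nu_1>0$, as always holds for multinomial resampling, then $\lambda^+_{\min}(S)\to\lambda_-$ in probability.
3. If $c=p$, then $\lambda_{\min}^+(S)\to0$ in probability.

For $a\in(0,1]$, let $J_a\subset\mathbb R$ be the centered interval of Gaussian measure $a$, and put $\sigma_a=\int_{J_a}t^2\,\mathcal N(dt)$.

**Corollary 7 (Sharp benchmark).** In Theorem 6, let $Z$ be Gaussian and $c<p$. Then $\lambda_{\min}(S)\ge b(p,c)-o_{\mathbb P}(1)$, where

$$
b(p,c)=\begin{cases}(\sqrt p-\sqrt c)^2,& c\ge(p-\sigma_p)^2/p,\\[2pt]
\sigma_p\Big(1-\dfrac{c}{p-\sigma_p}\Big),& c<(p-\sigma_p)^2/p.\end{cases}
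$$

For no pair $(p,c)$ can this constant be increased.

The benchmark of [1] fails already for multinomial resampling. Take Gaussian particles and $g(x)=2\cdot\mathbf 1\{x^{(1)}\in J_{1/2}\}$, where $x^{(1)}$ is the first coordinate. Then $p\approx0.432$ and $\ell_N\le2\sigma_{1/2}\approx0.143$, whereas $(\sqrt p-\sqrt c)^2\approx0.188$ at $c=0.05$. Without Gaussianity the gap can close. For Rademacher entries and $g(x)=2\cdot\mathbf 1\{x^{(1)}=x^{(2)}\}$, the matrix $S$ is singular w.h.p. for every $c$.

**Corollary 8 (Ordering of the schemes).** Fix a nondegenerate likelihood and $\Sigma=I$. Among the schemes covered by Theorem 1,

$$
\ell_N^{\rm sys}\ge\ell_N^{\rm strat}\ge\ell_N^{\rm multi},\qquad
\ell_N^{\rm sys}\ge\ell_N^{\rm res}\ge\ell_N^{\rm multi}.
$$

**Theorem 9 (Infinitely many bands).** Assume (A1)–(A3) and $\sum_kk^2\nu_k<\infty$. There are $k_0$ and increasing regular points $(\xi_k)_{k\ge k_0}$ with

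$$
\xi_k=ca_1\big(k+\tfrac12\big)+a_2/a_1+o(1)\qquad(k\to\infty)
$$

such that the following holds. For each fixed $k>k_0$, w.h.p. the number of eigenvalues of $S$ in $(\xi_{k-1},\xi_k)$ is exactly $\#\{i:n_i=k\}$. Hence $\mu((\xi_{k-1},\xi_k))=\nu_k/c$. If $\nu$ has unbounded support, then $\operatorname{supp}\mu$ has infinitely many components.

Under the assumptions of [1], the multinomial count law charges every nonnegative integer and has a finite second moment, so the theorem applies.

## VI. Discussion and Limitations

First, some restriction such as (A3) is necessary. Take standard Gaussian particles and a random unit vector $v$, and duplicate the half of the particles with the smallest $|v^\top x_i|$. With independent scores, (A2) holds and $\Psi_N=\psi I$. Yet $v^\top Sv\to2\sigma_{1/2}$, which is below $\ell_N=2(\sqrt{1/2}-\sqrt c)^2$ for small $c$. We have not verified (A3) for schemes that sort the particles first.

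Second, the level $\xi$ is fixed as $N\to\infty$. We give no rates or fluctuation results, and do not locate a largest eigenvalue that diverges.

Third, the analysis covers one step with nondegenerate weights. It does not compare filtering errors, and no simulations are reported.

## VII. Conclusion

After likelihood-driven resampling, the bulk spectrum depends on the likelihood only through the count law. The outliers and the subcritical spectral gap depend on it also through $\Psi_N$. Formula (1) combines the two effects in an exact count.

---

# Supplementary Material

The proofs are arranged in order of dependence.

## S.0. Tool Inventory

**Tool S.1 (Moments).** Expanding in the independent coordinates gives

$$\mathbb E|v^\top x_1|^4\le C|v|^4,\qquad \mathbb E|x_1^\top Ax_1-\operatorname{tr}\Sigma A|^2\le C\|A\|_F^2 .$$

By Cauchy–Schwarz and duality, every square-integrable random variable $h$ therefore satisfies

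$$
\|\mathbb E[hx_1x_1^\top]\|\le C\|h\|_2,\qquad
\|\mathbb E[hx_1x_1^\top]-(\mathbb Eh)\Sigma\|_F\le C\|h\|_2 .
$$

**Tool S.2 (Norm and smoothing).** Let a $d\times N$ matrix have i.i.d. entries from a fixed centered law with variance $\sigma^2$ and finite fourth moment. Its norm is $(\sigma(1+\sqrt c)+o_{\mathbb P}(1))\sqrt N$ [20]. In particular $\|X\|\le C$ w.h.p.

Write $Z=F(\Gamma)$ entrywise, with $\Gamma$ standard Gaussian, and approximate $F$ in $L^2(\mathcal N)$. For each $\varepsilon'>0$ this gives a bounded Lipschitz $f$, of mean $0$ and variance $1$ under $\mathcal N$, such that $\|(F-f)(\Gamma)\|\le\varepsilon'\sqrt N$ w.h.p.

**Tool S.3 (Talagrand [13]).** In every dimension, the quadratic Wasserstein distance satisfies $W_2^2(\mathsf p,\mathcal N)\le2\operatorname{KL}(\mathsf p|\mathcal N)$.

**Tool S.4 (Comparison with the free model [17, Sec. 2.3], building on [16]).** Let $Y=A_0+\sum_j\epsilon_jA_j$. Here the $A_j$ are deterministic self-adjoint $m\times m$ matrices, and the $\epsilon_j$ are independent and centered with unit variance. Let $Y_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$, with $(s_j)$ a free semicircular family. Put $\sigma^2=\|\sum_{j\ge1}A_j^2\|$, let $v^2$ be the norm of the covariance matrix of the entries of $Y$, and suppose $\|\epsilon_jA_j\|\le r$. With probability at least $1-2m\exp(-t)$, every eigenvalue of $Y$ lies within

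$$C\big(v^{1/2}\sigma^{1/2}\log^{3/4}m+vt^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big)$$

of $\operatorname{spec}Y_{\rm free}$.

**Tool S.5 (Hanson–Wright [21]).** Let $\omega$ have independent centered coordinates of unit variance and bounded sub-Gaussian norm. Then

$$\mathbb P(|\omega^\top A\omega-\operatorname{tr}A|>t)\le2\exp\big(-c'\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$

**Tool S.6 (Entropy of integer vectors).** A random $m\in\mathbb Z^M$ satisfies $\operatorname{Ent}(m)\le3(M\,\mathbb E\|m\|_1)^{1/2}$. Indeed, Gibbs' inequality against the law proportional to $\exp(-t\|m\|_1)$ gives $\operatorname{Ent}(m)\le t\,\mathbb E\|m\|_1+2M/t$. Optimize over $t$.

## S.1. Proof of Theorem 1 (The four schemes)

**Step 1 (Encoding partial sums).** Let $L=b^4$, with $b\ge3$ an integer. Since $V$ is independent of $(Z,y)$,

$$\mathsf I(Z;n\mid y)\le \mathsf I(Z;n\mid y,V)\le\operatorname{Ent}(n\mid y,V).$$

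There are at most $4^N$ count vectors. At a cost of $o(N)$, we may therefore condition on a value of $y$ for which every label class has between $N/(2L)$ and $2N/L$ members.

Let $\omega_i$ denote either $\lambda_i$ or $\lfloor\lambda_i\rfloor$. These numbers are ordered like the scores and have sum at most $N$. Let $\hat\omega_l$ be their minimum over class $l$, rounded down to a multiple of $1/L$. The vector $\hat\omega$ has entropy $O(\log N)$. Put $\Delta_i=\omega_i-\hat\omega_{y_i}\ge0$.

Call $i$ *high* if $y_i>L-b^2$, and *low* otherwise. There are between $N/(2b^2)$ and $2N/b^2$ high indices, so the smallest high $\omega_i$ is at most $2b^2$. The values in each low class are bounded by the minimum of the next class. Telescoping gives

$$
\sum_{\rm low}\Delta_i\le\frac{2N}{L}\,2b^2+\frac NL\le\frac{5N}{b^2},\qquad \sum_{\rm high}\Delta_i\le N .
$$

Separately for the two groups, round the partial sums of $\Delta_i$ down to multiples of $1/b$. The increments, multiplied by $b$, form two integer vectors. The low one has length at most $N$ and $\ell^1$ norm at most $5N/b$. The high one has length at most $2N/b^2$ and norm at most $bN$. By Tool S.6 their total entropy is at most $CNb^{-1/2}$. Together with $\hat\omega$, they determine every $\sum_{j\le i}\omega_j$ from below, to within $2/b$.

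**Step 2 (Verification of (A3)).** For multinomial, stratified and systematic resampling, let $\tilde\Lambda_i$ be the approximation of $\Lambda_i$ just constructed. The cumulative count $\sum_{j\le i}n_j$ is the number of points in $(0,\tilde\Lambda_i]$ plus the number $m_i$ in $(\tilde\Lambda_i,\Lambda_i]$. The former is determined by the encoding and $V$. Given the particles and scores, the point set has Lebesgue intensity on $(0,N]$, so $\mathbb Em_i\le2/b$. Tool S.6 gives $\operatorname{Ent}(m)\le CNb^{-1/2}$.

For residual resampling, encode both $\lambda$ and $\lfloor\lambda\rfloor$. The partial sums of the latter are integers, so they and $R$ are recovered exactly. The partial sums of the fractional parts are then known to within $2/b$, and the same argument applies on $(0,R]$.

In all cases $\iota_L\le CL^{-1/8}$ for $L=b^4$, which proves (A3).

**Step 3 (Multinomial and residual kernels).** We have $Q_N\to Q$ almost everywhere, and in $L^1$ by Scheffé's lemma. Hence

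$$
\tfrac1N\textstyle\sum_i|\lambda_i-Q(u_i)|\to0\quad\text{in probability}. \tag{4}
$$

Except under systematic resampling, changing one $V_j$ changes the frequency in (A2) by at most $2/N$. Its variance given the scores is thus $O(1/N)$, and it suffices to find the limit of its conditional mean.

The total variation distance between $\operatorname{Bin}(m,\lambda/m)$ and $\operatorname{Poi}(\lambda)$ is at most $\min(1,\lambda^2/m)$. Averaged over $i$, this error is at most $N^{-1/2}$ for multinomial and $N^{-1}$ for residual resampling. The conditional mean is therefore $\frac1N\sum_i\mathbf 1_{u_i\in J}\mathsf K_k(\lambda_i)+o(1)$. Since $\mathsf K_k$ is continuous $\rho$-almost everywhere, (4) gives (A2).

**Step 4 (Phases).** Let $\theta_i=\Lambda_{i-1}\bmod1$, and let $\varphi$ be continuous on $[0,1]$. Given the unordered set of scores and $u_1,\dots,u_{i-1}$, the phase $\theta_i$ is known. The conditional mean of $\varphi(u_i)$ is the average $\bar\varphi_i$ of $\varphi(u_j)$ over $j\ge i$.

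For $m\in\mathbb Z$, the variables $\exp(2\pi\mathrm im\theta_i)(\varphi(u_i)-\bar\varphi_i)$ are therefore bounded martingale differences. Also $\mathbb E|\bar\varphi_i-\int\varphi|\le C(N-i+1)^{-1/2}$. It follows that

$$\tfrac1N\textstyle\sum_i\exp(2\pi\mathrm im\theta_i)\big(\varphi(u_i)-\int\varphi\big)\to0\quad\text{in probability}.$$

With (4), every subsequential limit in law of the empirical measure of $(\theta_i,u_i,\lambda_i)$ has the form $\varpi(d\theta)\,du\,\delta_{Q(u)}(d\lambda)$, where $\varpi$ may be random.

The relation $\theta_{i+1}=\theta_i+\lambda_i$ gives $\hat\varpi(m)=\hat\varpi(m)\hat\rho(m)$ for the Fourier coefficients modulo one. So $\hat\varpi(m)=0$ unless $m\lambda\in\mathbb Z$ for all $\lambda\in\operatorname{supp}\rho$. Consequently $\varpi$ is invariant under rotation by each $\lambda\in\operatorname{supp}\rho$. Under the condition stated for stratified resampling, it is uniform.

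**Step 5 (Stratified and systematic kernels).** Under stratified resampling, $n_i$ is conditionally a sum of independent Bernoulli variables. Their means are the lengths of $(\theta_i,\theta_i+\lambda_i]\cap(j-1,j]$. This law is continuous in $(\theta_i,\lambda_i)$, and averaging over the uniform $\varpi$ gives the stated kernel.

Under systematic resampling, $n_i=\mathsf n(\theta_i+V_1,\lambda_i)$, where

$$\mathsf n(\theta,\lambda)=\lfloor\theta+\lambda\rfloor-\lfloor\theta\rfloor=\lambda+\operatorname{frac}(\theta)-\operatorname{frac}(\theta+\lambda).$$

Since $V_1$ is uniform and independent of the scores, Fubini's theorem shows that the discontinuities are almost surely null for the limit measure. We may thus pass to the limit. For $\lambda\in\operatorname{supp}\rho$, rotation invariance shows that $\mathsf n(\theta+V_1,\lambda)$ has mean $\lambda$ under $\varpi$. Its values lie in $\{\lfloor\lambda\rfloor,\lfloor\lambda\rfloor+1\}$, so its law is the stated one, whatever $\varpi$ and $V_1$ are. The limits are deterministic, so the convergence holds in probability. $\square$

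## S.2. Proof of Proposition 4 (Decoupling)

Draw $\Gamma=[\gamma_1,\dots,\gamma_N]$ from its conditional law given $F(\Gamma)=Z$, using fresh randomness. The pairs $(\gamma_i,y_i)$ are i.i.d., and $\mathsf I(\Gamma;n\mid y)=\mathsf I(Z;n\mid y)$. The law $\mathsf q_l$ of $\gamma_1$ given $y_1=l$ satisfies $\mathsf q_l\le L\mathcal N$. Fix a small $\varepsilon'$ and take $f$ from Tool S.2. Tool S.3 and the triangle inequality give

$$
W_2^2(\mathsf p,\mathsf q)\le4\operatorname{KL}(\mathsf p|\mathcal N)+4\operatorname{KL}(\mathsf q|\mathcal N). \tag{5}
$$

**Step 1 (A transport bound).** We claim that if $\mathsf q\le L\mathcal N$ and $h=\operatorname{KL}(\mathsf p|\mathsf q)$, then

$$
W_2^2(\mathsf p,\mathsf q)\le\Omega_L(h):=8\big(h+h^{1/2}\log L+h^{1/4}\big).
$$

Let $\varrho=d\mathsf p/d\mathsf q$, and let $t>0$ be the total variation distance. By Pinsker's inequality, $t\le h^{1/2}$. Leave the common part of the two laws in place. The normalized remainders are $\mathsf p'=(\mathsf p-\mathsf q)_+/t$ and $\mathsf q'=(\mathsf q-\mathsf p)_+/t$. They satisfy $\operatorname{KL}(\mathsf q'|\mathcal N)\le\log(L/t)$ and

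$$
t\operatorname{KL}(\mathsf p'|\mathcal N)\le\int(\varrho-1)_+\log(L\varrho/t)\,d\mathsf q\le t\log(L/t)+2h .
$$

The last step uses $(\varrho-1)\log\varrho\le2(\varrho\log\varrho-\varrho+1)$ for $\varrho\ge1$. By (5),

$$W_2^2(\mathsf p,\mathsf q)\le tW_2^2(\mathsf p',\mathsf q')\le8h+8t\log(L/t).$$

The claim follows from $t\log(1/t)\le t^{1/2}$.

**Step 2 (Construction of $Z'$).** Let $\mathsf p_i$ be the law of $\gamma_i$ given $(y,n,\gamma_1,\dots,\gamma_{i-1})$. The chain rule gives

$$\textstyle\sum_i\mathbb E\operatorname{KL}(\mathsf p_i|\mathsf q_{y_i})=\mathsf I(\Gamma;n\mid y).$$

Given $(y,n)$, generate the pairs $(\gamma_i,\gamma_i')$ successively from optimal couplings of $\mathsf p_i$ and $\mathsf q_{y_i}$. Then $\Gamma'$ has conditional law $\bigotimes_i\mathsf q_{y_i}$. It is therefore standard Gaussian unconditionally, and $Z'=F(\Gamma')$ satisfies (a). Since $\Omega_L$ is concave,

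$$\limsup_NN^{-1}\mathbb E\|\Gamma-\Gamma'\|_F^2\le\Omega_L(\iota_L).$$

By (A3), the right side tends to zero along a sequence $L\to\infty$. For large $L$ in this sequence and large $N$, Markov's inequality gives $\|f(\Gamma)-f(\Gamma')\|_F\le\varepsilon'\sqrt N$ with probability at least $1-\varepsilon/2$.

**Step 3 (A fourth-moment coupling).** Each $\mathsf q\le L\mathcal N$ has a coupling $(\gamma',\gamma'')$ with $\mathcal N$ such that $\mathbb E|\gamma'-\gamma''|^4\le C_L$, independently of $d$. We build it in stages $j=0,1,\dots$.

At stage $j$, the uncoupled parts of the two laws have mass $2^{-j}$. After normalization both are at most $2^jL\mathcal N$. By (5) they have a coupling with mean squared distance at most $8\log(2^jL)$. Retain a part of this coupling that has half its mass and squared distance at most $16\log(2^jL)$. Summing the retained parts gives the required coupling, with

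$$C_L=\textstyle\sum_{j\ge0}2^{-j-1}\big(16\log(2^jL)\big)^2 .$$

**Step 4 (Construction of $Z''$).** Use these couplings to draw $\gamma_i''$ given $(\gamma_i',y_i)$, independently over $i$. Given $(y,n)$, the matrix $\Gamma''$ is standard Gaussian. Hence $Z''=F(\Gamma'')$ satisfies (b).

The vectors $\Delta_i=\Sigma^{1/2}(f(\gamma_i')-f(\gamma_i''))$ are i.i.d., and $\mathbb E|\Delta_1|^4$ is bounded in $N$. So $A=\mathbb E\Delta_1\Delta_1^\top$ has bounded trace, and

$$
\mathbb E\Big\|\tfrac1N\textstyle\sum_i\Delta_i\Delta_i^\top-A\Big\|_F^2\le\mathbb E|\Delta_1|^4/N\to0 .
$$

Let $P_N$ project onto the eigenvectors of $A$ with eigenvalue above $\varepsilon'^2$. Its rank is bounded, and w.h.p. $\|(I-P_N)[\Delta_1,\dots,\Delta_N]\|\le2\varepsilon'\sqrt N$.

Finally, apply Tool S.2 to each of $\Gamma,\Gamma',\Gamma''$. Both norms in (c) are at most $C\varepsilon'$ with probability at least $1-\varepsilon/2-o(1)$, where $C$ depends only on $\sup\|\Sigma\|$. Take $\varepsilon'=\varepsilon/C$. $\square$

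## S.3. Proof of Proposition 5 and Theorem 3(1)

Fix $z=-s<0$. After division by $e$, the first equation in (2) reads

$$1=c\int\frac{\tau\,H(d\tau)}{\tau e\psi(e)+se}.$$

The right side decreases strictly from $\infty$ to $0$ on $e>0$. Thus there is a unique positive solution $e(-s)$.

**Step 1 (Stability for unbounded counts).** There are $\theta,\delta>0$ such that, w.h.p., $|Xv|\ge\delta|v|$ for all $v$ with at most $\theta N$ nonzero entries. To see this, use Tool S.2 to replace the entries by bounded ones, at an arbitrarily small cost in norm. For a fixed unit $v$, the vector $Zv$ then satisfies the assumptions of Tool S.5. So $|Xv|^2\ge ca_1/2$ outside an event of probability $2\exp(-c''N)$. The sparse unit vectors have a $t$-net of size at most $(9/(\theta t))^{\theta N}$. Since $\|X\|\le C$, a union bound proves the claim if we choose first $t$ and then $\theta$ small.

The set $J=\{i:n_i>1/\theta\}$ has at most $\theta N$ elements. For $v$ supported on the surviving indices,

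$$\delta|v_J|\le|Xv|+\|X\||v_{J^c}|,\qquad\theta|v_{J^c}|^2\le v^\top D^{-1}v .$$

Hence $\|(X^\top X+sD^{-1})^{-1}\|\le C$ w.h.p., and $DX^\top G=(X^\top X+sD^{-1})^{-1}X^\top$ has bounded norm.

Take $\varepsilon$, $L$ and $X'$ from Proposition 4, and put $S'=X'DX'^\top$ and $G'=(S'+s)^{-1}$. The same bound holds for $DX'^\top G'$. The identity

$$G-G'=G(X'-X)DX'^\top G'+GXD(X'-X)^\top G'$$

and the trivial bound $\|G-G'\|\le2/s$ give $\limsup_N\mathbb E\|G-G'\|\le C\varepsilon$. This constant does not depend on $\varepsilon$ or $L$.

**Step 2 (Leave-one-out).** This step is the standard computation for independent columns, as in [11]. Its constants may depend on $L$. Write $\mathbb E'$ for expectation given $(y,n)$. By Proposition 4(a), the particles $x_i'=\Sigma^{1/2}z_i'$ are conditionally independent. Their laws are at most $L$ times that of $x_1$, so they obey the moment bounds of Tool S.1.

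Let $G_i$ be $G'$ with the $i$th summand of $S'$ removed, and put

$$
q_i=\tfrac1Nx_i'^\top G_ix_i',\qquad \hat e=\tfrac1N\mathbb E'\operatorname{tr}\Sigma G',\qquad \Sigma^{(l)}=\mathbb E[x_1x_1^\top\mid y_1=l].
$$

Since $\mathbb E'S'\preceq L\Sigma$, operator Jensen gives $\mathbb E'G'\succeq(L\|\Sigma\|+s)^{-1}I$. So $\hat e$ stays in a compact subset of $(0,\infty)$. The Sherman–Morrison formula gives, for unit $v,w$,

$$
|\operatorname{tr}\Sigma(G'-G_i)|\le\|\Sigma\|/s,\qquad \mathbb E'|v^\top(G'-G_i)w|^2\le Cn_i^2/N^2. \tag{6}
$$

The Efron–Stein inequality and Tool S.1 now yield

$$\mathbb E'|q_i-\hat e|^2\le C/N,\qquad\operatorname{Var}'(v^\top G'w)\le C\max_in_i/N .$$

The last bound tends to zero in probability, because $\sum_in_i=N$ and $\nu$ has mean one.

Put $\hat\Psi=\frac1N\sum_i\phi_{n_i}(\hat e)\Sigma^{(y_i)}$ and $\hat\Pi=(\hat\Psi+s)^{-1}$. From $G'-\hat\Pi=G'(\hat\Psi-S')\hat\Pi$ we obtain

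$$
\mathbb E'G'-\hat\Pi=\frac1N\sum_i\mathbb E'\Big[\big(\phi_{n_i}(\hat e)-\phi_{n_i}(q_i)\big)G_ix_i'x_i'^\top+\phi_{n_i}(\hat e)(G'-G_i)\Sigma^{(y_i)}\Big]\hat\Pi .
$$

Here $|\phi_{n_i}(\hat e)-\phi_{n_i}(q_i)|\le n_i|q_i-\hat e|/\hat e$ and $\phi_{n_i}(\hat e)\le1/\hat e$. Hölder's inequality, (6) and $\sum_in_i=N$ give $\|\mathbb E'G'-\hat\Pi\|\le CN^{-1/2}$.

**Step 3 (Identification).** By Tool S.1, $\|\Sigma^{(l)}-\Sigma\|_F\le C\sqrt L$. By (A2), the empirical count law converges to $\nu$ in total variation. Taking the trace against $\Sigma/N$ shows that $\hat e$ solves the first equation in (2) up to $o_{\mathbb P}(1)$. Hence $\hat e\to e(-s)$ in probability.

Let $h^L$ be obtained by averaging $h_{e(-s)}$ over each label interval. By (A2), $\|\hat\Psi-\mathbb E[h^L(u_1)x_1x_1^\top]\|\to0$ in probability. Combining the estimates gives

$$
\limsup_N\sup_{v,w}\mathbb E|v^\top(G-\Pi)w|\le C\varepsilon+C\|h^L-h_{e(-s)}\|_2,
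$$

with $C$ independent of $\varepsilon$ and $L$. The right side can be made arbitrarily small. This proves Proposition 5 for $z<0$.

**Step 4 (Bulk law and complex $z$).** By Tool S.1, $\|\Psi_N(e)-\psi(e)\Sigma\|_F\le C$. So $\frac1d\operatorname{tr}G(-s)$ converges to the right side of the second equation in (2). That expression is asymptotic to $1/s$ as $s\to\infty$, so no mass escapes. This proves Theorem 3(1).

Likewise $\frac1N\operatorname{tr}\Sigma G(-s)\to e(-s)$. Thus $e$ is the Stieltjes transform of a measure of mass $ca_1$ dominated by a multiple of $\mu$. It is analytic off $\operatorname{supp}\mu$, with $e'>0$ on real gaps.

If $\operatorname{Im}z>0$, then $\operatorname{Im}e(z)>0$ and $\operatorname{Im}\Psi_N(e(z))\preceq0$. If $\operatorname{Re}z<0$, then $\operatorname{Re}e(z)>0$ and $\operatorname{Re}\Psi_N(e(z))\succeq0$. On the union of these half-planes, $G$ and $\Pi$ are therefore analytic and locally bounded uniformly in $N$, and (2) holds by continuation. Vitali's theorem, applied along almost surely convergent subsequences, extends the convergence to the whole union. $\square$

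## S.4. The Inertia Lemma for Deterministic Counts

**Lemma S.7.** Fix real $\xi,e,\psi$. For each $N$, let $\Theta$ be a deterministic $d'\times d$ matrix with $d'\le d$, and put $T=\Theta\Theta^\top$. Let $D\succeq I$ be a deterministic $M\times M$ diagonal matrix with $M\le N$. Let $W=N^{-1/2}\Theta Z_M$, where $Z_M$ consists of $M$ fixed columns of $Z$. Put $B_1=\psi T-\xi$ and $B_2=-(D^{-1}+e)$. Suppose that $\|T\|,\|B_1^{-1}\|,\|B_2^{-1}\|\le C_0$, that

$$\tfrac1N\operatorname{tr}TB_1^{-1}\to e,\qquad\tfrac1N\operatorname{tr}B_2^{-1}\to-\psi,$$

and that $\alpha_N=\frac1N\operatorname{tr}(TB_1^{-1})^2$ and $\beta_N=\frac1N\operatorname{tr}B_2^{-2}$ satisfy $\alpha_N\beta_N\le q<1$. Then there is $\delta=\delta(C_0,q,c)>0$ such that, w.h.p., the matrix

$$\begin{pmatrix}-\xi&W\\W^\top&-D^{-1}\end{pmatrix}$$

has no eigenvalue in $[-\delta,\delta]$ and has $\operatorname{pos}(B_1)+\operatorname{pos}(B_2)$ positive eigenvalues.

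*Proof.* By Tool S.2 we may assume bounded entries, because $\delta$ will not depend on their bound. Write

$$\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}=\sum_j\epsilon_jA_j,$$

where the $\epsilon_j$ are the entries of $Z_M$. The map $\mathcal S(Y)=\sum_jA_jYA_j$ satisfies

$$
\mathcal S(\operatorname{diag}(Y_1,Y_2))=\operatorname{diag}\big(\tfrac1N(\operatorname{tr}Y_2)\,T,\ \tfrac1N(\operatorname{tr}TY_1)\,I\big).
$$

Let $B_0=\operatorname{diag}(B_1,B_2)$, and consider the path

$$Y_t=B_0+t\mathcal W+t^2\mathcal S(B_0^{-1}),\qquad0\le t\le1 .$$

The matrix in the lemma is $Y_1+o(1)$ in norm. It suffices to keep the spectrum of $Y_t$ away from zero along the path.

Realize the semicircular family as $s_j=\mathsf l_j+\mathsf l_j^*$, with creation operators satisfying $\mathsf l_j^*\mathsf l_k=\delta_{jk}$. Put $\mathsf A=\sum_jB_0^{-1}A_j\otimes\mathsf l_j$. Expanding the product shows that

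$$
(Y_t)_{\rm free}=(1+t\mathsf A)^*(B_0\otimes1)(1+t\mathsf A).
$$

Also $\|\mathsf A^k\|^2=\|\Phi^k(I)\|$, where $\Phi(Y)=\mathcal S(B_0^{-1}YB_0^{-1})$. The matrix $\Phi(I)$ has the form $\operatorname{diag}(aT,bI)$, and

$$\Phi(\operatorname{diag}(aT,bI))=\operatorname{diag}(b\beta_NT,\ a\alpha_NI).$$

On such matrices $\Phi^2$ is multiplication by $\alpha_N\beta_N\le q$. Hence $\sum_k\|\mathsf A^k\|\le C(C_0,q,c)$. It follows that $(Y_t)_{\rm free}$ has a bounded inverse, uniformly in $t$.

In Tool S.4 we have $\sigma=O(1)$ and $v,r=O(N^{-1/2})$. So for each fixed $t$, the spectrum of $Y_t$ is w.h.p. within $o(1)$ of that of $(Y_t)_{\rm free}$. Since $\|\mathcal W\|\le C$ w.h.p., a fixed finite grid of values of $t$ controls the whole path. No eigenvalue crosses zero, so $\operatorname{pos}(Y_1)=\operatorname{pos}(B_0)$. $\square$

## S.5. Proof of Theorem 3(2)–(3) (Outliers and exact count)

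Write $e=e(\xi)$, $\psi=\psi(e)$, $B(z)=\Psi_N(e(z))-z$ and $B=B(\xi)$. Regularity and Tool S.1 give, for $z$ near $\xi$,

$$
\|B(z)-B\|\le C|z-\xi|,\qquad\|B-(\psi\Sigma-\xi)\|_F\le C. \tag{7}
$$

**Part 2.** Choose real unit vectors $v$ with $|Bv|\to0$, and let $z=\xi+\mathrm i\eta$. The matrix $B(z)$ is complex symmetric, so $1=(B(z)v)^\top\Pi(z)v$. By (7), $|\Pi(z)v|\ge1/(C\eta+o(1))$. Since $-\operatorname{Im}B(z)\succeq\eta I$,

$$\eta\operatorname{Im}v^\top\Pi(z)v\ge\eta^2|\Pi(z)v|^2\ge C^{-2}-o(1).$$

On the other hand, $\eta\operatorname{Im}v^\top G(z)v\le\eta^2/\operatorname{dist}(\xi,\operatorname{spec}S)^2$. By Proposition 5, the distance is at most $2C\eta$ w.h.p. Since $\eta$ is arbitrarily small, part 2 follows.

**Part 3, Step 1 (Stability of the scalar equation).** Suppose $\delta_N\ge\delta_0>0$. By (7), the spectral law of $B$ converges to the law of $\psi\tau-\xi$ under $H$. Hence $|\psi\tau-\xi|\ge\delta_0$ on $\operatorname{supp}H$, and (2) extends to a neighborhood of $\xi$. Put

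$$
\alpha=c\int\frac{\tau^2H(d\tau)}{(\psi\tau-\xi)^2},\qquad\beta=\sum_k\nu_k\phi_k(e)^2=-\psi'(e). \tag{8}
$$

Differentiating (2) gives

$$
(1-\alpha\beta)\,e'(\xi)=c\int\frac{\tau\,H(d\tau)}{(\psi\tau-\xi)^2}>0. \tag{9}
$$

Since $e'(\xi)>0$, we have $\alpha\beta<1$.

**Step 2 (Choice of a subspace).** Fix $\varepsilon>0$. Let $\mathcal V$ be spanned by the range of $P_N$ from Proposition 4 and the eigenvectors of $B-(\psi\Sigma-\xi)$ whose eigenvalues exceed $\delta_0/2$ in modulus. By (7), its dimension is bounded in $N$.

Let $E_\pm$ be the positive and negative spectral projections of $B$. Let $P$ project onto $E_+\mathcal V\oplus E_-\mathcal V$, a space containing $\mathcal V$. Subscripts $P$ and $\perp$ denote compression to this space and to its orthogonal complement.

Since $P$ commutes with $E_\pm$, the matrix $B_\perp$ has no eigenvalue in $(-\delta_0,\delta_0)$. The matrix $B_1=\psi\Sigma_\perp-\xi$ is within $\delta_0/2$ of it. So $\|B_1^{-1}\|\le2/\delta_0$ and $\operatorname{pos}(B_1)=\operatorname{pos}(B_\perp)$. By interlacing, the spectral law of $\Sigma_\perp$ converges to $H$.

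**Step 3 (The complement).** Define

$$\mathcal L(z)=\begin{pmatrix}-z&X\\X^\top&-D^{-1}\end{pmatrix}.$$

The Schur complement of its lower block is $S-z$. Thus the upper left block of $\mathcal L(z)^{-1}$ is $G(z)$, and $\operatorname{pos}\mathcal L(\xi)=\operatorname{pos}(S-\xi)$. Let $\mathcal L_\perp(z)$ be the compression that removes the range of $P$ from the first block.

With $X''$ in place of $X$, condition on $n$ and apply Lemma S.7 with $T=\Sigma_\perp$. Its hypotheses hold in probability by (A2), (2) and Steps 1–2, which suffices by a subsequence argument. The resulting $\delta$ does not depend on $\varepsilon$. Take $\varepsilon<\delta/2$ and return to $X$ by Proposition 4(c). With probability at least $1-\varepsilon-o(1)$,

$$
\|\mathcal L_\perp(\xi)^{-1}\|\le2/\delta,\qquad
\operatorname{pos}\mathcal L_\perp(\xi)=\operatorname{pos}(B_\perp)+\#\{i:1+en_i<0\}. \tag{10}
$$

**Step 4 (The remaining directions).** Work on the event where (10) holds and $\|X\|\le C$. Constants in this step do not depend on $\varepsilon$. Let $\mathcal R(z)$ be the Schur complement of $\mathcal L_\perp(z)$ in $\mathcal L(z)$. It is $C$-Lipschitz on $|z-\xi|\le\delta/4$, and $\mathcal R(z)^{-1}=G(z)_P$ for nonreal $z$ in this disc.

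Let $\mathcal R_0$ be the Schur complement of $B_\perp$ in $B$. Then $\mathcal R_0^{-1}=(B^{-1})_P$, and both $\mathcal R_0$ and its inverse have norm at most $C$. The projection $P$ is deterministic and has bounded rank. So Proposition 5 and (7) give, for small fixed $\eta$,

$$\|G(\xi+\mathrm i\eta)_P-\mathcal R_0^{-1}\|\le C\eta+o_{\mathbb P}(1).$$

Inverting and using the Lipschitz bound, we obtain

$$\sup_{|\xi'-\xi|\le\eta}\|\mathcal R(\xi')-\mathcal R_0\|\le C\eta+o_{\mathbb P}(1).$$

Fix $\eta$ small, independently of $\varepsilon$. For all real $\xi'$ in this interval, $\mathcal R(\xi')$ is then invertible and has the inertia of $\mathcal R_0$. Hence $S$ has no eigenvalue there. Inertia is additive over Schur complements, so (10) gives

$$
\operatorname{pos}(S-\xi)=\#\{i:1+en_i<0\}+\operatorname{pos}(B_\perp)+\operatorname{pos}(\mathcal R_0)
=\#\{i:1+en_i<0\}+\operatorname{pos}(B).
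$$

This is (1). Both conclusions hold with probability at least $1-\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. $\square$

## S.6. A Criterion for Regular Points

The following argument is of the type used in [9], [10].

**Lemma S.8.** Let real numbers $z=\xi$ and $e\notin\mathcal P$ solve the first equation in (2). Suppose $\tau\psi(e)\ne\xi$ on $\operatorname{supp}H$, and $\alpha\beta<1$ in (8). Then $\xi$ is regular and $e(\xi)=e$.

*Proof.* The implicit function theorem gives an analytic solution $\tilde e(z)$ near $\xi$ that is real on the real axis. By (9), $\tilde e'(\xi)>0$. So $\tilde e$ maps nearby points of the upper half-plane into that half-plane.

For $\operatorname{Im}z>0$, the right side of the equation, as a function of $e$, is a bounded holomorphic self-map of the upper half-plane. By the Schwarz lemma it has at most one fixed point. Thus $\tilde e(z)=e(z)$. By (2), the Stieltjes transform of $\mu$ continues analytically with real values across an interval around $\xi$. Stieltjes inversion gives $\xi\notin\operatorname{supp}\mu$. $\square$

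## S.7. Proof of Theorem 6 and Corollaries 7 and 8

For $\Sigma=I$, the first equation in (2) is $z=\zeta(e)$. Moreover,

$$e^2\zeta'(e)=c-\chi(e),\qquad\chi(e)=\sum_k\nu_k\Big(\frac{ke}{1+ke}\Big)^2,\qquad\alpha\beta=\chi(e)/c .$$

By Lemma S.8, $\zeta(e)$ is regular whenever $e\notin\mathcal P$ and $\chi(e)<c$.

**Subcritical regime.** On $(0,\infty)$, $\chi$ increases from $0$ to $p$. Let $\chi(e_*)=c$ and $\lambda_*=\zeta(e_*)=\max_{e>0}\zeta(e)$. This maximum is positive, since $e\zeta(e)\to p-c$ as $e\to\infty$. Every $\xi<\lambda_*$ is regular, with $e(\xi)\in(0,e_*)$. As $\xi\uparrow\lambda_*$ we have $e'(\xi)\to\infty$, so $\lambda_*\in\operatorname{supp}\mu$.

The matrix $\Psi_N(e)$ is positive semidefinite and nonincreasing in $e>0$. Setting $e(\lambda_*)=e_*$, we can therefore rewrite (3) as

$$\ell_N=\max\{\xi\le\lambda_*:\lambda_{\min}(\Psi_N(e(\xi)))\ge\xi\}\in[0,\lambda_*].$$

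Pass to a subsequence with $\ell_N\to\ell$. For $\xi<\ell$ and large $N$, we have $\Psi_N(e(\xi))\succeq\ell_NI$. By (1), all $d$ eigenvalues of $S$ exceed $\xi$ w.h.p.

If $\ell=\lambda_*$, Theorem 3(1) gives the matching upper bound. If $\ell<\lambda_*$, then $\lambda_{\min}(\Psi_N(e(\ell_N)))=\ell_N$ for large $N$. By (7), Theorem 3(2) applies at $\xi=\ell$ and gives the upper bound. For exogenous weights, $\Psi_N(e)=\psi(e)I\succ\zeta(e)I$, so $\ell_N=\lambda_*$.

**Supercritical regime.** On $(-\infty,-1)$, $\chi$ increases from $p<c$. Let $e_*=\sup\{e<-1:\chi(e)<c\}$. Then $\zeta$ maps $(-\infty,e_*)$ increasingly onto $(0,\lambda_-)$.

For $\xi\in(0,\lambda_-)$, we have $1+ke(\xi)<0$ for every $k\ge1$, so $\Psi_N(e(\xi))\preceq0$. By (1), w.h.p. exactly $\#\{i:n_i>0\}$ eigenvalues exceed $\xi$. This number also bounds the rank, which gives the rank statement and the lower bound.

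If $\nu_1>0$, then $\chi(e)\to\infty$ as $e\uparrow-1$. Hence $\zeta'(e_*)=0$, and $\lambda_-\in\operatorname{supp}\mu$ as before. Theorem 3(1) gives the upper bound. Finally, $\zeta(e)\ge p/(1+e)-c/e$ on $e<-1$, and the maximum of the right side is $(\sqrt c-\sqrt p)^2$.

**Criticality.** We use the argument of [1]. For $c=p$, the equation $-s=\zeta(e(-s))$ becomes

$$s\,e(-s)=\sum_{k\ge1}\frac{\nu_k}{1+ke(-s)} .$$

As $s\downarrow0$, this forces $e(-s)\to\infty$ and then $s\,e(-s)\to0$. Since $e/c$ is the Stieltjes transform of $\mu$, zero lies in the support and is not an atom. Theorem 3(1) gives $\lambda_{\min}^+(S)\to0$.

For $c\ge p$, the function $\zeta$ is negative on $(0,\infty)$ and tends to zero at infinity. Hence $\ell_N=0$, which agrees with the limit of $\lambda_{\min}(S)$. $\square$

**Corollary 7.** For $e>0$ we have $h_e(u)\ge(1-\kappa_0(u))/(1+e)$. The variable $1-\kappa_0(u_1)$ lies in $[0,1]$ and has mean $p$. For a unit vector $v$, its integral against $(v^\top x_1)^2$ is smallest when it is the indicator of $\{v^\top x_1\in J_p\}$. Therefore $\Psi_N(e)\succeq\sigma_pI/(1+e)$ and $\psi(e)\ge p/(1+e)$. Substituting $t=e/(1+e)$ in (3) gives

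$$\ell_N\ge\max_{0<t<1}(1-t)\min\{p-c/t,\ \sigma_p\}.$$

The maximum is attained at $t=\sqrt{c/p}$ if $p-\sqrt{pc}\le\sigma_p$, and at $t=c/(p-\sigma_p)$ otherwise. Its value is $b(p,c)$.

For sharpness with $p<1$, take a large integer $k$ and use systematic resampling with

$$g(x)=\mathbf 1\{x^{(1)}\in J_p\}+k\,\mathbf 1\{x^{(1)}\in J_{(1-p)/k}\}.$$

This likelihood has mean one and integer values. The count kernel is thus the point mass at $g$, and the surviving fraction is $p$. Since $\sigma_a\le a$,

$$\psi(e)\le\frac p{1+e}+\frac1{ke},\qquad\Psi_N(e)_{11}\le\frac{\sigma_p}{1+e}+\frac1{ke}.$$

Only $e\ge c$ matters in (3), because $\psi\le1$. Hence $\ell_N\le b(p,c)+1/(kc)$. For $p=1$, the counts $n_i\equiv1$ attain the bound. $\square$

**Corollary 8.** All four laws $\mathsf K(\lambda)$ have mean $\lambda$. The systematic law is minimal in convex order among integer laws with this mean. A Bernoulli variable and a nonnegative constant are each dominated in convex order by a Poisson variable with the same mean, and this order is preserved by independent sums. So the residual law, and the stratified law given $U$, are dominated by $\operatorname{Poi}(\lambda)$.

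For $e>0$, the map $k\mapsto\phi_k(e)$ is concave. The functions $h_e$ are therefore ordered pointwise, with systematic largest and multinomial smallest. The same ordering holds for $\zeta(e)$ and $\Psi_N(e)$, and hence for (3). $\square$

## S.8. Proof of Theorem 9 (Bands)

Put $s=k+\frac12$ and $e=-1/s\notin\mathcal P$. Then

$$\phi_j(e)=\frac{js}{s-j}=j+\frac{j^2}{s-j}.$$

Since $|s-j|\ge\frac12$ and $\sum_jj^2\nu_j<\infty$, dominated convergence gives $\psi(e)\to1$ and $\beta=o(s^2)$ as $k\to\infty$.

With $z=s\theta$ and $t=\psi(e)/s$, the first equation in (2) becomes

$$1=c\int\frac{\tau\,H(d\tau)}{\theta-t\tau}.$$

The implicit function theorem at $(t,\theta)=(0,ca_1)$ gives a solution $\theta=ca_1+ta_2/a_1+O(t^2)$. Define $\xi_k=s\theta$. These points have the stated expansion and are eventually increasing. In (8) we have $\alpha=O(s^{-2})$, so $\alpha\beta\to0$. By Lemma S.8, $\xi_k$ is regular for large $k$, with $e(\xi_k)=-1/s$.

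By Tool S.1 and Jensen's inequality,

$$\|\Psi_N(e)\|\le C\|h_e\|_2\le C\beta^{1/2}=o(s),$$

uniformly in $N$. Thus $\|\Psi_N(e)\|\le\xi_k/2$ for large $k$. Formula (1) then gives, w.h.p.,

$$\operatorname{pos}(S-\xi_k)=\#\{i:n_i>k\}.$$

Subtracting the identities at $k-1$ and $k$ gives the exact count. Dividing by $d$ gives $\mu((\xi_{k-1},\xi_k))=\nu_k/c$. If $\nu$ has unbounded support, infinitely many of these intervals carry mass, and their endpoints lie outside $\operatorname{supp}\mu$. $\square$
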